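# A Short Proof of Adaptivity for Support Vector Machines with ℓ₁ Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the oracle inequality of Tarigan and van de Geer for the ℓ₁ penalized support vector machine. It applies Markov's inequality to a single non-negative random variable, and needs no concentration inequality for suprema, no peeling and no convexity.

*Key words and phrases.* Binary classification, hinge loss, margin, oracle inequality, sparsity.

## 1 Introduction

Let $Z=(X,Y)$ consist of a feature $X\in\mathcal X$, with distribution $Q$, and a label $Y\in\{-1,+1\}$. The data are $n\ge 8$ independent copies $Z_i=(X_i,Y_i)$ of $Z$. The theoretical and empirical hinge loss of a classifier $f:\mathcal X\to\mathbf R$ are

$$R(f)=\mathbb E(1-Yf(X))_+,\qquad R_n(f)=\frac1n\sum_{i=1}^n(1-Y_if(X_i))_+ .$$

The target is the Bayes rule $f^*$, which equals $+1$ where $\eta(x)=\mathbb P(Y=1\mid X=x)$ is at least $1/2$, and $-1$ elsewhere. We write $\|\cdot\|_p$ for the norm of $L_p(Q)$ and $\|\cdot\|_\infty$ for the supremum norm.

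Fix $m\le n$ functions $\psi_1,\dots,\psi_m$ with $\|\psi_k\|_2\le1$, and put

$$f_\alpha=\sum_{k=1}^m\alpha_k\psi_k,\qquad I(\alpha)=\sum_{k=1}^m|\alpha_k|,\qquad r_n=\sqrt{\frac{\log n}{n}} .$$

Let $\mathcal F$ be any subset of $\{f_\alpha:\alpha\in\mathbf R^m\}$ whose diameter in supremum norm is at most $K$, where $K\ge2$. The ℓ₁ penalized support vector machine is $\hat f_n=f_{\hat\alpha}$, where $\hat\alpha$ is a measurable solution of

$$\min_{\alpha:\ f_\alpha\in\mathcal F}\{R_n(f_\alpha)+\lambda_nI(\alpha)\},\qquad \lambda_n=cK^2r_n . \tag{1}$$

Tarigan and van de Geer (2004, Theorem 2.1) proved that the excess risk $R(\hat f_n)-R(f^*)$ adapts to the unknown sparsity and margin; see also Tarigan and van de Geer (2006). Most of their proof goes into bounding the increments of the empirical process by the ℓ₁ distance to a fixed vector $\alpha^*$. They bound the expected supremum over an ℓ₁ ball using symmetrization, contraction and Bernstein's inequality. They then apply Talagrand's concentration inequality to each ball, and peel over three ranges of radii.

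Several shorter routes have been found since, in related settings. Wegkamp (2007) and Wegkamp and Yuan (2011) use the bounded differences inequality in place of Talagrand's, and still peel. Wainwright (2019, Chapter 9) applies symmetrization and contraction to the Laplace transform on each ball, and then peels. Van de Geer (2008) replaces peeling by a convexity argument, and keeps the concentration inequality.

We do without both concentration and peeling. We subtract $\lambda_nI(\alpha-\alpha^*)$ from the increment and take one supremum $W$ over the whole class. This variable is non-negative. Its mean is at most that of the same supremum for a linear process. The linear supremum is *exactly zero* unless one of $m$ averages exceeds $\lambda_n/2$ in absolute value. Hence $\mathbb EW$ is bounded by a large negative power of $n$, and Markov's inequality already gives the required probability.

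The ingredients have precedents. The closest in method is Lecué and Rigollet (2014). For aggregation with a strongly convex loss, they carry a deterministic term through symmetrization and contraction, and then use linearity. Subtracting a term in order to localize is also the idea of the offset Rademacher complexity of Liang, Rakhlin and Sridharan (2015). Our Lemma 5.2 merges symmetrization with the contraction inequality of Ledoux and Talagrand (1991), and follows the coordinatewise proof of Meir and Zhang (2003). The deterministic Lemma 5.1 is the argument of Tarigan and van de Geer (2004). What we add is the observation that, with the ℓ₁ distance as the subtracted term, a first moment suffices for the whole theorem.

Section 2 states the theorem and Section 3 comments on its conditions. The example in Section 4 shows that one exponent in the original statement has to be corrected. Section 5 contains the complete proof, and does not depend on Sections 3 and 4 or on any of the cited results.

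## 2 The conditions and the theorem

The conditions, and their labels, are those of Tarigan and van de Geer (2004). The first one concerns the margin.

**Condition A.** *For some $\sigma>0$ and $\kappa\ge1$,*

$$R(f)-R(f^*)\ge\|f-f^*\|_1^\kappa/\sigma^\kappa,\qquad f\in\mathcal F .$$

The second one involves a set $\mathcal A^*\subset\mathbf R^m$ of candidate vectors and a measure of their complexity $N:\mathcal A^*\to\{1,\dots,m\}$.

**Condition B.** *There are constants $0\le\beta\le1$ and $c_\psi\ge 0$ such that*

$$\sum_{k:\ \alpha_k^*\ne0}|\alpha_k-\alpha_k^*|\le c_\psi\sqrt{N(\alpha^*)}\,\|f_\alpha-f_{\alpha^*}\|_1^\beta$$

*whenever $\alpha\in\mathbf R^m$, $\alpha^*\in\mathcal A^*$ and $f_\alpha,f_{\alpha^*}\in\mathcal F$.*

Their Condition C asks that $I(\alpha-\alpha^*)\le K/r_n$ whenever $f_\alpha,f_{\alpha^*}\in\mathcal F$. We will not need it.

**Condition D.** *For every $k$, $\|\psi_k\|_\infty\le1/r_n$.*

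Fix $0<\delta\le1/2$. The estimation error at complexity $\bar N$ is

$$V_n(\bar N)=\begin{cases}2\delta^{-\frac{\beta}{\kappa-\beta}}\left[4\sigma^{2\beta}c_\psi^2\lambda_n^2\bar N\right]^{\frac{\kappa}{2(\kappa-\beta)}}&\kappa>\beta,\\[2pt] 0&\kappa=\beta=1.\end{cases}\tag{2}$$

**Theorem 2.1** *Take $c\ge5/2$ in (1), and assume Conditions A, B and D. If $\kappa=\beta=1$, assume also that*

$$4\sigma^2c_\psi^2\lambda_n^2m\le\delta^2 .\tag{3}$$

*Put*

$$\epsilon_n=(1+4\delta)\inf\left\{R(f_{\alpha^*})-R(f^*)+V_n(N(\alpha^*))+\lambda_nKr_n:\ \alpha^*\in\mathcal A^*,\ f_{\alpha^*}\in\mathcal F\right\}.$$

*Then*

$$\mathbb P\left(R(\hat f_n)-R(f^*)>\epsilon_n\right)\le\exp\left[-\frac{K^2\log n}{2}\right],\tag{4}$$

*and moreover $\mathbb ER(\hat f_n)-R(f^*)\le\epsilon_n$.*

**Remark 2.1** The original theorem assumes Condition C as well. It is proved with $c=104$, and has an unspecified universal factor on the right of (4).

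**Remark 2.2** The original has $\sigma^2$ where (2) has $\sigma^{2\beta}$. If $\sigma\ge1$ or $\beta=1$, then $\sigma^{2\beta}\le\sigma^2$, so Theorem 2.1 implies the statement as printed there. In the remaining case, $\sigma<1$ and $\beta<1$, the printed statement is false in general (see Section 4).

**Remark 2.3** The assumptions $m\le n$ and $c\ge5/2$ are used in full only in the last inequality of (7) below. For arbitrary $m$ and $\lambda_n=Ar_n$ with $A\ge4$, the same proof bounds the probability in (4) by $mn^{2-A/2}$. In particular, $\lambda_n$ can be chosen independently of $K$.

## 3 Comments on the conditions

### 3.1 On Conditions A and B

These two conditions are used only in the deterministic part of the proof, and only at $\hat f_n$ and $f_{\alpha^*}$. A convexity argument as in van de Geer (2008) uses such conditions on the segment between these two functions. That segment need not lie in $\mathcal F$, since the theorem allows non-convex classes.

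Condition A enters after being raised to the power $\beta/\kappa$, which produces the factor $\sigma^\beta$. In the display following (28) in Tarigan and van de Geer (2004), this factor is written as $\sigma$. This is harmless for $\sigma\ge1$, and their sufficient condition for Condition A (their Lemma 3.1) always gives $\sigma\ge1$.

### 3.2 On Conditions C and D

Condition C can be dropped because the increments of $R-R_n$ over $\mathcal F$ never exceed $2K$. At ℓ₁ distance more than $K/r_n$ from $\alpha^*$, the term $\lambda_nI(\alpha-\alpha^*)$ is larger than that.

Condition D allows the base functions to be large, which matters for wavelets at fine resolution. The bounded differences argument of Wegkamp (2007) needs a regularization parameter of order $r_n\max_k\|\psi_k\|_\infty$. Under Condition D this may be of order one, so that argument does not yield Theorem 2.1. We use Condition D once, to bound $\cosh(r_n\psi_k)$ by $1+r_n^2\psi_k^2$.

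## 4 An example: two classifiers

Fix $0\le\beta<1$, $\delta$ and $c>0$. We show that (4) fails, even with a constant factor on the right, if $\sigma^{2\beta}$ is replaced by $\sigma^2$ in (2).

Let $\mathcal X=\{0,1\}$, $Q(\{1\})=n^{-1/2}$, $\eta(0)=1$ and $\eta(1)=(1+n^{-1/4})/2$. Take

$$\psi_1=1_{\{0\}},\qquad\psi_2=n^{1/4}1_{\{1\}},\qquad\alpha^\pm=(1,\pm n^{-1/4}),$$

and $\mathcal F=\{f_{\alpha^+},f_{\alpha^-}\}$, $K=2$, $\mathcal A^*=\{\alpha^+\}$, $N(\alpha^+)=2$. Then $f_{\alpha^+}=f^*$, while

$$\|f_{\alpha^-}-f^*\|_1=2n^{-1/2},\qquad R(f_{\alpha^-})-R(f^*)=2n^{-3/4}.$$

Conditions A to D hold with $\kappa=2$, $\sigma^2=2n^{-1/4}$ and $c_\psi=2n^{\beta/2-1/4}$. With $\sigma^2$ in (2), we would have

$$\epsilon_n=O\left((n^{\beta-7/4}\log n)^{\frac1{2-\beta}}+\frac{\log n}{n}\right)=o(n^{-3/4}),$$

because $(7/4-\beta)/(2-\beta)>3/4$.

The two classifiers carry the same penalty. So $\hat f_n=f_{\alpha^-}$ whenever $\sum_iY_i1\{X_i=1\}<0$. This sum has bounded terms, mean $n^{1/4}$ and variance $n^{1/2}-n^{-1/2}$. By Lindeberg's central limit theorem, the probability that it is negative tends to $\Phi(-1)>0$, where $\Phi$ is the standard normal distribution function. The excess risk would thus exceed $\epsilon_n$ with probability bounded away from zero.

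## 5 Proof of Theorem 2.1

Fix $\alpha^*\in\mathcal A^*$ with $f_{\alpha^*}\in\mathcal F$. (If there is none, then $\epsilon_n=\infty$.) For $z=(x,y)$ and $f_\alpha\in\mathcal F$, let

$$\gamma_\alpha(z)=(1-yf_\alpha(x))_+-(1-yf_{\alpha^*}(x))_+,\qquad g_\alpha(z)=f_\alpha(x)-f_{\alpha^*}(x).$$

The hinge function is 1-Lipschitz, so $|\gamma_a-\gamma_b|\le|g_a-g_b|$ and $|\gamma_\alpha|\le|g_\alpha|\le K$. Define

$$W=\sup_{\alpha:\ f_\alpha\in\mathcal F}\left\{\frac1n\sum_{i=1}^n\big(\mathbb E\gamma_\alpha(Z)-\gamma_\alpha(Z_i)\big)-\lambda_nI(\alpha-\alpha^*)\right\}.\tag{5}$$

The choice $\alpha=\alpha^*$ shows that $W\ge0$. The expression in braces is continuous in $\alpha$, so the supremum may be taken over a countable dense subset, and $W$ is measurable.

We first bound the excess risk in terms of $W$.

**Lemma 5.1** *Assume Conditions A and B, and (3) if $\kappa=\beta=1$. Then*

$$R(\hat f_n)-R(f^*)\le(1+4\delta)\left\{R(f_{\alpha^*})-R(f^*)+V_n(N(\alpha^*))+W\right\}.$$

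**Proof.** Let $\hat d$ and $d^*$ be the excess risks of $\hat f_n$ and $f_{\alpha^*}$. By (5) and then (1),

$$\begin{aligned}\hat d-d^*&\le R_n(\hat f_n)-R_n(f_{\alpha^*})+\lambda_nI(\hat\alpha-\alpha^*)+W\\&\le\lambda_n\big[I(\alpha^*)-I(\hat\alpha)+I(\hat\alpha-\alpha^*)\big]+W\ \le\ 2\lambda_n\sum_{k:\ \alpha_k^*\ne0}|\hat\alpha_k-\alpha_k^*|+W .\end{aligned}$$

The last step holds because coordinates with $\alpha_k^*=0$ contribute nothing to the square bracket. Condition A gives $\|\hat f_n-f_{\alpha^*}\|_1\le\sigma(\hat d^{1/\kappa}+(d^*)^{1/\kappa})$. Put $\theta=\beta/\kappa$ and $v=2\sigma^\beta c_\psi\lambda_n\sqrt{N(\alpha^*)}$. By Condition B and the subadditivity of $t\mapsto t^\beta$ (with $0^0=1$),

$$\hat d-d^*\le v\hat d^{\,\theta}+v(d^*)^\theta+W .$$

With $V=V_n(N(\alpha^*))$, we have $vt^\theta\le\delta t+V/2$ for all $t\ge0$. Indeed, if $\theta=1$, then (3) gives $v\le\delta$. If $\theta<1$, put $t_0=(v/\delta)^{1/(1-\theta)}$; then $vt^\theta=\delta t_0^{1-\theta}t^\theta\le\delta t+\delta t_0$, and $\delta t_0=V/2$. Therefore

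$$(1-\delta)\hat d\le(1+\delta)d^*+V+W .$$

The lemma follows, since $(1+\delta)/(1-\delta)\le1+4\delta$ for $\delta\le1/2$. □

The next lemma replaces the loss by a linear function and leaves the penalty untouched. Let $\xi_1,\dots,\xi_n$ be independent uniform random signs, independent of $Z,Z_1,\dots,Z_n$.

**Lemma 5.2** *Let $T$ be countable and let $h:T\to\mathbf R$ be bounded. Let $\gamma_a$ and $g_a$, $a\in T$, be uniformly bounded measurable functions with $|\gamma_a-\gamma_b|\le|g_a-g_b|$ for all $a,b\in T$. Then*

$$\mathbb E\sup_{a\in T}\Big\{h(a)+\sum_{i=1}^n\big(\mathbb E\gamma_a(Z)-\gamma_a(Z_i)\big)\Big\}\le\mathbb E\sup_{a\in T}\Big\{h(a)+2\sum_{i=1}^n\xi_ig_a(Z_i)\Big\}.$$

**Proof.** For a single observation,

$$\begin{aligned}\mathbb E\sup_a\{h(a)+\mathbb E\gamma_a(Z)-\gamma_a(Z)\}&\le\sup_a\Big\{\frac{h(a)}2+\mathbb E\gamma_a(Z)\Big\}+\mathbb E\sup_b\Big\{\frac{h(b)}2-\gamma_b(Z)\Big\}\\&\le\mathbb E\sup_{a,b}\Big\{\frac{h(a)+h(b)}2+\gamma_a(Z)-\gamma_b(Z)\Big\}\\&\le\mathbb E\sup_{a,b}\Big\{\frac{h(a)+h(b)}2+g_a(Z)-g_b(Z)\Big\}\\&=\mathbb E\sup_a\{h(a)+2\xi_1g_a(Z)\}.\end{aligned}$$

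The second line uses $\sup\mathbb E\le\mathbb E\sup$. The third uses $\gamma_a-\gamma_b\le|g_a-g_b|$, and the absolute value can be dropped because $a$ and $b$ may be interchanged. The fourth is the average over $\xi_1=\pm1$.

For $n$ observations, replace the summands one at a time. At step $i$, condition on $(Z_j,\xi_j)_{j\ne i}$ and apply the inequality just proved, with the other $n-1$ summands absorbed into $h$. □

We can now bound the mean of $W$.

**Lemma 5.3** *Under Condition D, $\ \mathbb EW\le4Km\,r_n^{-2}\,n^{-cK^2/2}$.*

**Proof.** If $I(\alpha-\alpha^*)>K/r_n$, the expression in braces in (5) is at most $2K-cK^3<0$. So we may take the supremum over a countable set $T$ on which $I(\alpha-\alpha^*)\le K/r_n$. Put $S_k=\sum_{i=1}^n\xi_i\psi_k(X_i)$. Then

$$\sum_{i=1}^n\xi_ig_\alpha(Z_i)=\sum_{k=1}^m(\alpha_k-\alpha_k^*)S_k\le I(\alpha-\alpha^*)\max_k|S_k| .$$

Apply Lemma 5.2 with $h(\alpha)=-n\lambda_nI(\alpha-\alpha^*)$, and then use $u_+\le e^u$:

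$$\begin{aligned}n\,\mathbb EW&\le\frac K{r_n}\,\mathbb E\Big(2\max_k|S_k|-n\lambda_n\Big)_+=\frac{2K}{r_n^2}\,\mathbb E\Big(r_n\max_k|S_k|-\frac{cK^2}2\log n\Big)_+\\&\le\frac{2K}{r_n^2}\,n^{-cK^2/2}\sum_{k=1}^m\mathbb E\big(e^{r_nS_k}+e^{-r_nS_k}\big).\end{aligned}\tag{6}$$

We have $|r_n\psi_k|\le1$ and $\|\psi_k\|_2\le1$, and $\cosh u\le1+u^2$ for $|u|\le1$. Hence

$$\mathbb Ee^{\pm r_nS_k}=\big(\mathbb E\cosh(r_n\psi_k(X))\big)^n\le(1+r_n^2)^n\le e^{nr_n^2}=n .$$

The sum in (6) is thus at most $2mn$. □

It remains to apply Markov's inequality. By Lemma 5.3,

$$\mathbb P(W>\lambda_nKr_n)\le\frac{\mathbb EW}{\lambda_nKr_n}\le\frac{4m}{cK^2r_n^4}\,n^{-cK^2/2}\le m\,n^{2-cK^2/2}\le n^{-K^2/2},\tag{7}$$

where the last step uses $m\le n$ and $(c-1)K^2/2\ge3$.

Given $t>\epsilon_n$, choose $\alpha^*$ such that

$$(1+4\delta)\left\{R(f_{\alpha^*})-R(f^*)+V_n(N(\alpha^*))+\lambda_nKr_n\right\}\le t .$$

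Lemma 5.1 and (7) give $\mathbb P(R(\hat f_n)-R(f^*)>t)\le n^{-K^2/2}$. Since (7) also shows that $\mathbb EW\le\lambda_nKr_n$, Lemma 5.1 gives $\mathbb ER(\hat f_n)-R(f^*)\le t$ as well. Letting $t\downarrow\epsilon_n$ proves the theorem. □
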